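# When Does a Small Asymmetry Improve Social Learning?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider Bayesian agents who act in sequence, each seeing a private signal and the action of the previous agent. Lobel, Acemoglu, Dahleh and Ozdaglar showed that if private beliefs are bounded and symmetric between the two states, the limiting accuracy is the lowest that the bounds allow. We ask whether this survives a small asymmetry. We treat beliefs with a positive continuous density that has limits at the ends of its support, and we allow small changes in the endpoints and uniformly small relative changes in the rescaled density. The answer depends on one number κ, proportional to the density at the endpoints. If κ < 2, all nearby signal distributions have minimal accuracy. If κ > 2, an open and dense set of them exceed the minimum by a fixed amount, and this set contains arbitrarily slight garblings of the original signal. For densities that are uniformly Lipschitz near the endpoints, there is no jump at κ = 2, and the jump grows like (κ − 2)³ with a constant that we identify. In examples with large κ and strong signals, the jump removes nearly half of the errors.**

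## I. Introduction

People who learn from the choices of others need not learn the truth. This was shown by Banerjee [2] and Bikhchandani et al. [3], and Smith and Sørensen [4] traced the failure to bounds on the strength of private beliefs. When learning fails, it remains to determine how accurate society becomes.

There is a general lower bound. Suppose that the two states are equally likely and that private beliefs have support $[\beta,1-\beta]$. Then, in a wide class of networks, late agents are right with probability at least $1-\beta$, up to a vanishing error (Lobel and Sadler [6]; see Kartik et al. [7] for general states and preferences). Lobel, Acemoglu, Dahleh and Ozdaglar [1] studied the case in which each agent sees only his immediate predecessor. They proved that symmetric signals attain the bound exactly. They also gave a two-point signal, far from symmetric, that does better.

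Exact symmetry is a modeling convenience, so we ask what happens when signals are almost symmetric. One might expect the limiting accuracy to be almost $1-\beta$. Whether this is true depends on the number

$$\kappa=2\beta(1-\beta)(1-2\beta)\times(\text{unconditional density of private beliefs at }\beta).$$

We assume throughout that beliefs are bounded and have a positive continuous density with limits, possibly infinite, at the endpoints. Section III defines the distance between distributions. We prove four results about a symmetric distribution.

First, if $\kappa<2$, symmetry plays no role: every nearby distribution has exactly the minimal accuracy that its support allows (Proposition 1).

Second, if $\kappa>2$, minimal learning is exceptional. There is a $\Delta>0$ such that every nearby distribution either has minimal accuracy or beats the minimum by at least $\Delta$. The second case is open and dense, and it includes arbitrarily slight garblings of the original signal (Proposition 2). A location signal with logistic noise has $\kappa=1/2$, and one with Cauchy noise has $\kappa=\infty$.

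Third, for densities that are Lipschitz near the endpoints, the limiting accuracy is continuous at the symmetric distribution if and only if $\kappa\le2$ (Proposition 3). As $\kappa\downarrow2$ with $\beta$ fixed and a uniform Lipschitz bound, the jump is asymptotic to

$$\tfrac{\omega}{2}\,\beta(1-\beta)(1-2\beta)\,(\kappa-2)^3,$$

where $\omega$ is a universal constant (Proposition 5). Far above the threshold, the jump can remove nearly half of the errors (Proposition 6).

Fourth, if agents instead see the action of an anonymous, uniformly drawn predecessor, there is no jump for any finite $\kappa$ (Proposition 4). This model and the predecessor model are described in [1] as mathematically very similar, but they differ here.

The first two results hold more generally, for any distribution under which both actions keep being overturned. With indices $\kappa_-$ and $\kappa_+$ at the two endpoints, the dividing line is $1/\kappa_-+1/\kappa_+=1$.

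The mechanism is overcorrection. If an agent leans toward action 1, his choice of 1 is weak evidence. His successor overturns it more often, and so leans toward 0. When $\kappa>2$, the new bias exceeds the old one, and the biases alternate and grow. Each reversal brings in private information that the symmetric process would never use.

The closest earlier work is [1], from which we take the model, the threshold rule and the symmetric benchmark. Related observation structures are studied in [5] and [11]. The engineering literature on tandem networks asks when the error can be driven to zero [8], [9], [10]. Herrera and Hörner [12] characterize when cascades begin in finite time if the whole history is seen. Peres et al. [13] break cascades by making some agents follow their own signals, whereas all our agents are Bayesian. It is known that better signals can hurt agents who see the whole history; see Sato and Shimizu [14]. Here the garbling is arbitrarily small and the gain is not. To our knowledge, the stability of the benchmark in [1] has not been examined before. The cone argument in Lemma 6 is a standard device from hyperbolic dynamics. The way the oscillation extinguishes itself resembles the self-stabilization of gradient descent described in [15], although we use no result from there.

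Sections II and III set up the model. Section IV derives the recursion for the thresholds. Section V establishes the transition, and Section VI computes the size of the jump.

## II. The Model

The state $a\in\{0,1\}$ is drawn uniformly. Agents $n=1,2,\dots$ receive private signals that are independent and identically distributed given $a$. Agent $n$ sees his signal and, if $n\ge2$, the action $x_{n-1}$. He then chooses $x_n\in\{0,1\}$ to maximize the probability that $x_n=a$. The signal distribution is common knowledge.

Under Assumption 1 below, ties have probability zero, so equilibrium play is almost surely unique. As in [1], we write

$$Y_n=P(x_n=1\mid a=1),\qquad N_n=P(x_n=0\mid a=0).$$

We also put

$$c_n=Y_n+N_n-1,\qquad m_n=Y_n-N_n .$$

The accuracy of agent $n$ is $P(x_n=a)=(1+c_n)/2$, and $m_n$ is his bias toward action 1.

## III. Private Beliefs

Let $p$ be the probability of state 1 given one signal, and let $t=2p-1$. We describe the signal by the unconditional density $f$ of $t$. It has mean zero, and the conditional densities in states 1 and 0 are $(1+t)f(t)$ and $(1-t)f(t)$. Expectations over $t$ are taken under $f$.

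*Assumption 1:* There are $b_-,b_+\in(0,1)$ such that $f$ is continuous and positive on $(-b_-,b_+)$ and vanishes elsewhere. Its one-sided limits at the endpoints, written $f(-b_-)$ and $f(b_+)$, exist in $[0,\infty]$.

A *structure* is a mean-zero probability density satisfying Assumption 1. It is *symmetric* if it is even. In that case we write $b_-=b_+=b=1-2\beta$.

*Definition 1: (Distance)* Let $f^\circ$ be the density obtained by rescaling the support of $f$ affinely to $(0,1)$. The distance between structures $f$ and $g$ is

$$|b_-(f)-b_-(g)|+|b_+(f)-b_+(g)|+\sup_{(0,1)}|\log f^\circ-\log g^\circ|.$$

All neighborhoods refer to this distance.

*Definition 2: (Edge Indices)* Let

$$\kappa_\pm=b_\pm(1-b_\pm^2)\,f(\pm b_\pm).$$

A structure is *subcritical* if both indices are finite and $1/\kappa_-+1/\kappa_+>1$. It is *supercritical* if $1/\kappa_-+1/\kappa_+<1$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

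For a symmetric structure, both indices equal the $\kappa$ of the Introduction, and the two conditions read $\kappa<2$ and $\kappa>2$. By a change of variables, $\kappa_+$ is also the limit, at the top of the support, of the difference between the two conditional densities of the log-likelihood ratio. Here are three symmetric examples.

*Logistic noise.* Let the signal be $\pm\mu$ plus standard logistic noise, with conditional distribution functions $F_0,F_1$. The log-likelihood ratio has derivative $2(F_0-F_1)$, and the signal densities differ by $(F_0-F_1)(F_0+F_1-1)$. The quotient tends to $1/2$ as the signal tends to infinity. Hence $\kappa=1/2$ for every $\mu>0$.

*Cauchy noise.* Let the signal be $\pm\mu$ plus standard Cauchy noise. In state 1 it equals $\mu+\tan\phi$ with $\phi$ uniform. The likelihood ratio is $1+2\mu^2+2\mu\sin2\phi+2\mu^2\cos2\phi$, which has an arcsine law. Hence $\kappa=\infty$.

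*A family that crosses the threshold.* For $\alpha>0$, let

$$f_\alpha(t)=\frac{\alpha\cosh(\alpha t/b)}{2b\sinh\alpha},\qquad |t|<b. \tag{1}$$

Then $\kappa=2\beta(1-\beta)\,\alpha\coth\alpha$.

## IV. Evolution of the Process

The first agent follows the sign of $t$, so $c_1=E|t|>0$. Define

$$\xi_n=\frac{1+m_n}{c_n},\qquad \zeta_n=\frac{1-m_n}{c_n}.$$

When $c_n>0$, both numbers are at least 1. By Bayes' rule, agent $n+1$ overturns $x_n=1$ exactly when $t<-1/\xi_n$, and overturns $x_n=0$ exactly when $t>1/\zeta_n$. These are the two thresholds of [1], on the scale of $t$.

We measure the thresholds from the ends of the support:

$$u_n=\xi_n-\frac1{b_-},\qquad v_n=\zeta_n-\frac1{b_+}.$$

Action 1 is overturned with positive probability if and only if $u_n>0$, and action 0 if and only if $v_n>0$. The stationary zone of [1] is the quadrant $u\le0$, $v\le0$. We call the sequence $(u_n,v_n)$ the *orbit*, and we put $y_n=\max(u_n,v_n)$ and

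$$\sigma_n=u_n+v_n=\frac2{c_n}-\frac2{c^*},\qquad\text{where } c^*=\frac{2b_-b_+}{b_-+b_+}.$$

With $\xi=u+1/b_-$ and $\zeta=v+1/b_+$, define

$$A(u)=E\big[(\xi+t)\mathbf 1\{t<-1/\xi\}\big],\qquad H_-(u)=E\big[(-\xi t-1)^+\big],$$

$$B(v)=E\big[(\zeta-t)\mathbf 1\{t>1/\zeta\}\big],\qquad H_+(v)=E\big[(\zeta t-1)^+\big].$$

These functions are continuous. They vanish at nonpositive arguments and are strictly increasing at positive ones.

*Lemma 1:* Let $h_n=H_-(u_n)+H_+(v_n)$. Then $c_{n+1}=(1+h_n)c_n$ and

$$\begin{aligned}(1+h_n)\,\xi_{n+1}&=\xi_n-A(u_n)+B(v_n),\\ (1+h_n)\,\zeta_{n+1}&=\zeta_n+A(u_n)-B(v_n).\end{aligned} \tag{2}$$

The decrement $D_n=\sigma_n-\sigma_{n+1}$ equals $2h_n/c_{n+1}$ and satisfies

$$2h_n\le D_n\le C\big(u_nA(u_n)+v_nB(v_n)\big), \tag{3}$$

where $C=2/\big(c_1(1-\max(b_-,b_+))\big)$.

*Proof:* Drop the index $n$, and let $I_-$ and $I_+$ be the indicators of $\{t<-1/\xi\}$ and $\{t>1/\zeta\}$. The decision rule gives

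$$Y_{n+1}-Y=-Y\,E[(1+t)I_-]+(1-Y)\,E[(1+t)I_+],$$

$$N_{n+1}-N=(1-N)\,E[(1-t)I_-]-N\,E[(1-t)I_+].$$

Adding these gives $c_{n+1}-c=ch$. Subtracting them gives $m_{n+1}-m=c\,(B(v)-A(u))$. This proves (2), and $D=2/c-2/c_{n+1}=2h/c_{n+1}$.

On $\{t<-1/\xi\}$ we have $-\xi t-1\le u$ and $\xi+t\ge1-b_-$. Therefore $H_-(u)\le uA(u)/(1-b_-)$, and similarly for $H_+$. Since $c_1\le c_{n+1}\le1$, Eq. (3) follows. ■

From now on, a prime on a coordinate denotes its value one step later. Eq. (2) can be written as

$$u'=u-A(u)+B(v)-h\xi',\qquad v'=v+A(u)-B(v)-h\zeta', \tag{4}$$

where $h\xi'$ and $h\zeta'$ are nonnegative and sum to $D$.

The next lemma lets us choose constants uniformly over a neighborhood.

*Lemma 2:* Fix a structure $f$, and let $g\to f$.

(a) The functions $A,B,H_\pm$ of $g$ converge to those of $f$ uniformly on bounded sets. The constant $C$ converges, and so does $(u_n,v_n)$ for each fixed $n$.

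(b) As $g\to f$ and $y\downarrow0$ jointly, the derivatives $A'(y)$ and $B'(y)$ tend to $\kappa_-(f)$ and $\kappa_+(f)$, and $H_\pm'(y)\to0$.

(c) If $\kappa_\pm(f)$ are finite, then $A'$ and $B'$ converge uniformly on bounded subsets of $(0,\infty)$.

*Proof:* The endpoints converge and $g\to f$ in $L^1$. This gives (a), using (2) and induction on $n$.

For $y>0$ and $\ell=1/(y+1/b_-)$, differentiation gives

$$A'(y)=P(t<-\ell)+\ell(1-\ell^2)\,g(-\ell),\qquad H_-'(y)=E\big[|t|\,\mathbf 1\{t<-\ell\}\big], \tag{5}$$

with similar formulas for $B$ and $H_+$. Since $g^\circ/f^\circ\to1$ uniformly, (b) follows. In case (c), $f^\circ$ is bounded and uniformly continuous, so (5) converges uniformly. ■

We next recover the known lower bound [1], [6] in these coordinates. Let

$$P^*=\frac{1+c^*}{2}=\frac12+\frac{b_-b_+}{b_-+b_+}.$$

This is the accuracy of a single agent whose belief takes only the two extreme values. It equals $1-\beta$ when $b_-=b_+=1-2\beta$.

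*Definition 3: (Excess Learning)* The *excess* of a structure is

$$\mathcal E(f)=\lim_{n\to\infty}P(x_n=a)-P^*.$$

Learning is *minimal* if $\mathcal E(f)=0$. The structure is *two-sided* if $u_n>0$ and $v_n>0$ hold together for infinitely many $n$.

Writing $c_\infty$ and $\sigma_\infty$ for the limits of the monotone sequences $c_n$ and $\sigma_n$, we have

$$\mathcal E=-\sigma_\infty\,c_\infty\,c^*/4. \tag{6}$$

*Lemma 3:* Every structure has $\mathcal E\ge0$. Every symmetric structure is two-sided, with $u_n=v_n>0$ for all $n$. Every two-sided structure has $\mathcal E=0$ and $(u_n,v_n)\to(0,0)$.

*Proof:* Since $c_n$ converges, $h_n\to0$. Hence $\limsup u_n\le0$ and $\limsup v_n\le0$, so $\sigma_\infty\le0$.

If $f$ is symmetric, then $m_n=0$ and $c_{n+1}=E\max(c_n,|t|)$. By induction $c_n<b$, so $u_n=v_n>0$.

If $f$ is two-sided, the nonincreasing sequence $\sigma_n$ is positive infinitely often. Thus $\sigma_\infty=0$, and both coordinates tend to 0. ■

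## V. Stability Analysis

Call a point $(u,v)$ *one-sided* if exactly one coordinate is positive. The following heuristic explains the threshold. Near the origin, $A(u)\approx\kappa_-u^+$ and $B(v)\approx\kappa_+v^+$, while $D$ is of smaller order. If $\kappa_->1$, the point $(y,-y)$ therefore moves to about $(\kappa_--1)(-y,y)$. If also $\kappa_+>1$, two steps multiply $y$ by $(\kappa_--1)(\kappa_+-1)$, which exceeds 1 exactly in the supercritical case.

This is not the threshold of linear stability. Along a symmetric orbit near the origin, a small difference $u-v$ is multiplied by about $1-2\kappa$ at each step, so it grows as soon as $\kappa>1$. For $1<\kappa<2$, the growth saturates and leaves the limiting accuracy minimal.

### A. The Subcritical Case

*Proposition 1:* Let $f$ be two-sided and subcritical; for example, let it be symmetric with $\kappa<2$. Then $\mathcal E(g)=0$ for all $g$ in a neighborhood of $f$.

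*Proof:* Choose $k_\pm>\max(\kappa_\pm,1)$ with $(k_--1)(k_+-1)<1$. The equations

$$K_-=1+(k_+-1)K_+,\qquad K_+=1+(k_--1)K_-$$

have a solution with $K_\pm>1$. Let $K=\max(K_-,K_+)$ and

$$R=\{(u,v):\ 0<\sigma\le\bar\sigma,\ \ u\le K_-\sigma,\ \ v\le K_+\sigma\}.$$

On $R$, Eq. (3) gives $D\le CK\sigma\,(A(u)+B(v))$. By Lemma 2, we can choose $\theta\in(0,1)$, then $\bar\sigma>0$ and a neighborhood of $f$, so that the following hold on $R$:

$$(1+\theta)A(u)\le k_-u^+,\qquad (1+\theta)B(v)\le k_+v^+,$$

$$KD\le\theta\,(A(u)+B(v)),\qquad D<\sigma .$$

We claim that $R$ is invariant. Clearly $0<\sigma'\le\bar\sigma$. By (4),

$$K_-\sigma'-u'\ \ge\ K_-\sigma-K_-D-u+A(u)-B(v)\ \ge\ K_-\sigma-u-k_+v^+ .$$

If $v\le0$, the right side is nonnegative. If $v>0$, it equals

$$(K_--1)\sigma-(k_+-1)v=(k_+-1)(K_+\sigma-v)\ge0 .$$

The inequality $v'\le K_+\sigma'$ is proved in the same way.

By Lemma 3, the orbit of $f$ satisfies $u_n,v_n>0$ and $\sigma_n<\bar\sigma$ at some time $n$. By Lemma 2(a), so does the orbit of every nearby $g$. That orbit then stays in $R$, so $\sigma_\infty\ge0$ and $\mathcal E(g)=0$. ■

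### B. The Supercritical Case

We first show that a one-sided orbit is pushed a fixed distance from the origin.

*Lemma 4: (Escape)* Let $k_\pm>1$ satisfy $(k_--1)(k_+-1)>1$, and let $C>0$. There is a $\delta_0>0$, depending only on $k_\pm$ and $C$, with the following property. Suppose that $0<\delta\le\delta_0$, that (3) holds with this $C$, and that

$$A(y)\ge k_-y,\qquad B(y)\ge k_+y\qquad\text{for }0\le y\le\delta .$$

If the orbit is at a one-sided point with $\sigma\ge0$, then at that time or later it is at a one-sided point with $y>\delta$.

*Proof:* Choose $q_\pm>0$ with $q_\pm^2<k_\pm-1$ and $\rho=q_-q_+>1$. Choose $\theta>0$ with $k_\pm-1-\theta q_\pm>q_\pm^2$. At a one-sided point, put $w=q_-u$ if $u>0$, and $w=q_+v$ if $v>0$.

Consider a one-sided point with $y\le\delta$ and $\sigma\ge-\theta w$. We show that, for small $\delta_0$, the next point is one-sided and satisfies $w'\ge\rho w$ and $\sigma'\ge-\theta w'$. The lemma then follows by induction.

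Suppose $u>0\ge v$; the other case is the same. Then $B(v)=0$, $D\le C\delta A(u)$ and $u\le A(u)/k_-$. By (4), $u'\le u-A(u)<0$. Also,

$$v'\ \ge\ \sigma-u+A(u)-D\ \ge\ \Big(1-C\delta-\frac{1+\theta q_-}{k_-}\Big)A(u)\ \ge\ \frac{q_-^2}{k_-}A(u),$$

where the last step holds for small $\delta_0$. Hence $v'\ge q_-^2u$, which means $w'\ge\rho w$.

The same estimate gives $D\le C\delta k_-v'/q_-^2$, and this is at most $\theta(1-1/\rho)w'$ for small $\delta_0$. Therefore

$$\sigma'=\sigma-D\ge-\theta w'/\rho-\theta(1-1/\rho)w'=-\theta w'. \qquad ■$$

*Lemma 5: (Dichotomy)* Let $f$ be two-sided and supercritical. There is a $\Delta>0$ with the following property. Let $n_0$ be any sufficiently large time at which the orbit of $f$ has $u_{n_0},v_{n_0}>0$. Then $f$ has an open neighborhood $\mathcal N$ in which every $g$ is supercritical, has $u_{n_0},v_{n_0}>0$, and satisfies one of the following.

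(i) $u_n,v_n>0$ for all $n\ge n_0$, and $\mathcal E(g)=0$.

(ii) The first exit from the positive quadrant after time $n_0$ is at a one-sided point with $\sigma>0$, and $\mathcal E(g)\ge\Delta$.

*Proof:* Choose $k_\pm\in(1,\kappa_\pm)$ with $(k_--1)(k_+-1)>1$. By Lemma 2, there are $\delta,\chi>0$ and a neighborhood of $f$ in which the hypotheses of Lemma 4 hold and $H_\pm(\delta)\ge\chi$. After shrinking the neighborhood, we can also find $\bar\sigma\in(0,\chi)$ with $C(A(\bar\sigma)+B(\bar\sigma))<1$ throughout it.

For large $n_0$, the orbit of $f$ has $\sigma_{n_0}<\bar\sigma$. Let $\mathcal N$ be small enough that every $g\in\mathcal N$ is supercritical and has $u_{n_0},v_{n_0}>0$ and $\sigma_{n_0}<\bar\sigma$.

If $n\ge n_0$ and $u_n,v_n>0$, then (3) gives $D_n<\sigma_n$, so $\sigma_{n+1}>0$. Thus either (i) holds, or the first exit is at a one-sided point with $\sigma>0$.

In the latter case, Lemma 4 gives a time $n\ge n_0$ with $y_n>\delta$. Then $D_n\ge2\chi$, so $\sigma_\infty\le\bar\sigma-2\chi<-\chi$. By (6), $\mathcal E(g)\ge\chi\,c^*(g)^2/4$, which is bounded below on the neighborhood. ■

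It remains to show that case (i) is exceptional. The reason is that two orbits that both stay in the positive quadrant near the origin must be ordered coordinatewise.

*Lemma 6:* Let $f$ have $\kappa_\pm>1$. There is a triangle $\Theta=\{u>0,\ v>0,\ u+v<\bar\sigma\}$ with the following property. If two sequences obey the recursion (2) of $f$, start at distinct points $(u,v)$ and $(\hat u,\hat v)$, and remain in $\Theta$ forever, then

$$(u-\hat u)(v-\hat v)>0 .$$

*Proof:* Suppose not. After exchanging the sequences if necessary, $d_1=u-\hat u$ and $d_2=\hat v-v$ are nonnegative and $d=d_1+d_2>0$. Subtracting the two copies of (2) gives

$$\begin{aligned}(1+h)(\hat u'-u')&=S-d_1+\hat\xi'\,(h-\hat h),\\ (1+h)(v'-\hat v')&=S-d_2-\hat\zeta'\,(h-\hat h),\end{aligned}$$

where $S=A(u)-A(\hat u)+B(\hat v)-B(v)$.

Fix $k$ with $1<k<\min(\kappa_-,\kappa_+)$, and $\theta>0$ with $2k-2\theta-1>1+\theta$. By Lemma 2(b), if $\bar\sigma$ is small, then $S\ge kd$, $h\le\theta$, and the last term in each equation is at most $\theta d$ in absolute value.

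Both right sides are then positive, and their sum is at least $(2k-2\theta-1)d$. So the next pair of points has the same configuration with the roles exchanged, and $d$ has grown by a factor of at least $(2k-2\theta-1)/(1+\theta)>1$. This cannot continue forever in a bounded set. ■

*Lemma 7:* Let $f$ be two-sided and supercritical. There is a smooth function $\Psi\ge0$, compactly supported in $(-b_-,0)$, such that $f_\varepsilon=f-\varepsilon\Psi''$ is a structure with $\mathcal E(f_\varepsilon)>0$ for all sufficiently small $\varepsilon>0$.

*Proof:* We alter the signal near the threshold of one late agent.

*Step 1: Isolating a threshold.* Take $n_0$ and $\mathcal N$ from Lemma 5. Since $\mathcal E(f)=0$, the orbit of $f$ lies in $\Theta$ from some time $n_1\ge n_0$ on, and there $\sigma_j$ is strictly decreasing. For $j\ge n_1$, apply Lemma 6 to the sequences that start at times $j$ and $j+1$. It shows that $u_j-u_{j+1}$ and $v_j-v_{j+1}$ have the same sign, which must be positive.

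So $u_j$ decreases strictly to 0 from time $n_1$ on. We can therefore fix $n\ge n_1$ and a compact interval $I\subset(0,\infty)$ that has $u_n$ in its interior and contains no $u_j$ with $j\ne n$. Let

$$J=\{-1/(u+1/b_-):u\in I\},\qquad \ell=1/\xi_n .$$

*Step 2: The perturbation.* Let $\Psi\ge0$ be smooth and supported in $J$. Then $\Psi''$ integrates to zero against affine functions. For small $\varepsilon$, $f_\varepsilon$ is thus a structure with the same support as $f$, and $f_\varepsilon\to f$ as $\varepsilon\to0$.

The perturbation does not change $(c_1,m_1)$, $B$ or $H_+$. It does not change $A(u)$ or $H_-(u)$ for $u\notin I$. Hence the two orbits agree up to time $n$. At $u_n$, integration by parts shows that $A$ and $H_-$ change by

$$e_A=-\varepsilon\big[(\xi_n-\ell)\Psi'(-\ell)-\Psi(-\ell)\big],\qquad e_H=-\varepsilon\,\xi_n\Psi(-\ell).$$

We have $\xi_n>\ell$. Choose $\Psi$ with $\Psi'(-\ell)=1$ and with $\Psi(-\ell)$ so small that $|e_A|>(\xi_{n+1}+\zeta_{n+1})|e_H|$. By (2),

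$$\begin{aligned}(1+h_n^\varepsilon)(u^\varepsilon_{n+1}-u_{n+1})&=-e_A-\xi_{n+1}e_H,\\ (1+h_n^\varepsilon)(v^\varepsilon_{n+1}-v_{n+1})&=e_A-\zeta_{n+1}e_H .\end{aligned}$$

These two differences have opposite signs.

*Step 3: Escape.* Fix $M>n$ with $\sigma_M<\min I$. Let $\varepsilon$ be small enough that $f_\varepsilon\in\mathcal N$, that $u^\varepsilon_j\notin I$ for $n<j\le M$, and that $\sigma^\varepsilon_M<\min I$.

Suppose $\mathcal E(f_\varepsilon)=0$. By Lemma 5, the perturbed orbit stays in the positive quadrant, and hence in $\Theta$ from time $n$ on. For $j>M$ we have $u_j^\varepsilon<\sigma_j^\varepsilon<\min I$. So from time $n+1$ on, the perturbed orbit avoids $I$ and obeys the recursion of $f$. Step 2 now contradicts Lemma 6. ■

*Proposition 2:* Let $f$ be two-sided and supercritical; for example, let it be symmetric with $\kappa>2$. There are $\Delta>0$ and an open neighborhood $\mathcal N$ of $f$ such that:

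(a) every $g\in\mathcal N$ has $\mathcal E(g)=0$ or $\mathcal E(g)\ge\Delta$;

(b) the set $\{g\in\mathcal N:\mathcal E(g)\ge\Delta\}$ is open and dense in $\mathcal N$;

(c) this set contains garblings of $f$ that have the same support as $f$ and are arbitrarily close to it.

*Proof:* Part (a) is Lemma 5.

For (b), note that $\mathcal E(g)>0$ if and only if $\sigma_n<0$ for some $n$. This is an open condition by Lemma 2(a). If $g\in\mathcal N$ has $\mathcal E(g)=0$, it is two-sided and supercritical by Lemma 5. Lemma 7, applied to $g$, gives structures arbitrarily close to $g$ with positive excess. By (a), their excess is at least $\Delta$.

For (c), take $f_\varepsilon$ from Lemma 7. Every smooth convex $\phi$ satisfies

$$\int\phi\,(f-f_\varepsilon)=\varepsilon\int\phi''\,\Psi\ge0 .$$

So the posterior under $f_\varepsilon$ is smaller in the convex order. By Blackwell's theorem [16], this means that $f_\varepsilon$ is a garbling of $f$. ■

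### C. The Critical Case

*Proposition 3:* Let $f$ be symmetric and Lipschitz near the endpoints of its support. The limiting accuracy, as a function of the structure, is continuous at $f$ if and only if $\kappa\le2$.

*Proof:* Since $P^*$ is continuous, it suffices to consider $\mathcal E$. Propositions 1 and 2 cover $\kappa\ne2$, so let $\kappa=2$.

By (5), $A'(y)=2+O(y)$, and $H_\pm(y)$ is of exact order $y^2$ as $y\downarrow0$. By Lemmas 2 and 3, there are constants $C_1,\chi>0$ with the following property. For each small $\delta>0$, with $\eta=C_1\delta$, there are a time $n_0$ and a neighborhood of $f$ in which

$$y\le A(y),B(y)\le(2+\eta)y\ \text{ on }[0,\delta],\qquad H_\pm(\delta/2)\ge\chi\delta^2,$$

and $u_{n_0},v_{n_0}>0$ and $\sigma_{n_0}<\eta\delta<\delta/2$.

Consider a point with $y\le\delta$. If $u>0$, Eq. (4) gives $v'\le\sigma+(1+\eta)u$. If $u\le0$, it gives $v'\le v-B(v)\le0$. The same reasoning applies to $u'$, so

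$$y'\le\max\{0,\ \sigma+(1+\eta)y\}. \tag{7}$$

Suppose that $n>n_0$ is the first time with $y_n>\delta$. By (7), $\sigma_{n-1}>-\eta\delta$, so

$$\sigma_{n_0}-\sigma_{n-1}<2\eta\delta=2C_1\delta^2 .$$

Working backward with (7), we also find $y_{n-i}>\delta-2\eta\delta i\ge\delta/2$ for $1\le i\le1/(4\eta)$. All these times are later than $n_0$, because $y_{n_0}<\delta/2$. At least $1/(8\eta)$ of them precede $n-1$, and each contributes $D\ge2\chi\delta^2$. Therefore

$$\sigma_{n_0}-\sigma_{n-1}\ge\frac{\chi\delta}{4C_1},$$

which is a contradiction for small $\delta$.

Hence $y_n\le\delta$ for all $n\ge n_0$, and (3) gives $D_n\le\delta/2$ for small $\delta$. If $\sigma_n$ ever falls to $-2\delta$ or below, (7) puts the next point in the stationary zone. So $\sigma_\infty\ge-3\delta$, and $\mathcal E\le\delta$ throughout the neighborhood by (6). ■

### D. Comparison with Random Sampling

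*Proposition 4:* Suppose that each agent $n+1$ instead sees the action of one agent drawn independently and uniformly from $\{1,\dots,n\}$, without learning that agent's identity. Let $f$ be symmetric with $\kappa<\infty$. Then the limiting accuracy equals $P^*(g)$ for all $g$ in a neighborhood of $f$.

*Proof:* Define $c_n,m_n,u_n,v_n,\sigma_n$ from the averages of $Y_j$ and $N_j$ over $j\le n$, and let $h_n=H_-(u_n)+H_+(v_n)$. The computation in Lemma 1 shows that agent $n+1$ has accuracy $(1+(1+h_n)c_n)/2$. He enters the averages with weight $1/(n+1)$. So (2)–(4) hold with $A$, $B$ and $h_n$ divided by $n+1$.

Since $c_n$ is bounded, $\sum_n h_n/(n+1)<\infty$. Thus $h_n\to0$ along a subsequence, and $\sigma_\infty\le0$ for every structure. For $f$, we have $u_n=v_n>0$ as in Lemma 3, so $\sigma_n\to0$.

Choose $k$, $\delta$ and a neighborhood of $f$ in which $C\delta\le1$ and $A(y),B(y)\le ky$ on $[0,\delta]$. If $n>2k$, $u,v>0$ and $\sigma\le\delta$, then

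$$u'\ \ge\ u+\frac{-A(u)+B(v)-C\delta\,(A(u)+B(v))}{n+1}\ \ge\ u-\frac{2A(u)}{n+1}\ >\ 0,$$

and likewise $v'>0$.

The orbit of every $g$ close enough to $f$ meets these conditions at some time, and so meets them forever. Hence $(u_n,v_n)\to(0,0)$, $h_n\to0$ and $c_n\to c^*$. ■

## VI. The Size of the Jump

For a symmetric supercritical $f$, let $\underline\Delta(f)$ and $\overline\Delta(f)$ be the lower and upper limits of $\mathcal E(g)$ as $g\to f$ through structures with $\mathcal E(g)>0$. By Proposition 2, these are well defined and positive.

### A. Just Above the Threshold

The constant $\omega$ comes from the system

$$\dot W=W-V,\qquad \dot V=W^2, \tag{8}$$

which is equivalent to $\ddot W=\dot W-W^2$.

*Lemma 8:* System (8) has exactly one solution on $(-\infty,0]$ with $W(0)=1/10$, $0<W\le1/10$ and $0\le V\le W^2$. Its forward continuation reaches $W=0$ at a first time $T<\infty$, and $\omega:=V(T)=-\dot W(T)$ is positive.

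*Proof:* A solution started at $(1/k,0)$, with $k>10$, keeps $0\le V\le W^2$ until $W$ reaches $1/10$. The time this takes is finite and tends to infinity with $k$. Shifting that time to 0 and taking a limit along a subsequence gives existence.

For any solution with the stated properties, $\dot W\ge0.9\,W$. So $V$ is a function of $W\in(0,1/10]$, with $V(0+)=0$ and $dV/dW=W^2/(W-V)$. The right side is $(10/9)^2$-Lipschitz in $V$ on the region $0\le V\le W^2$. Gronwall's inequality gives uniqueness.

Now let $Z=W-V=\dot W$, so that $\dot Z=Z-W^2$. While $Z>0$, we have $Z\le W$ and hence $dZ/dW\le1-W$. This keeps $W$ bounded. Since $\dot V\ge1/100$ during this phase, $Z$ must reach 0. After that, $Z$ is negative and decreasing, so $W$ reaches 0 in finite time with negative slope. ■

Numerical integration gives $\omega\approx1.4$. No proof uses this value.

*Proposition 5:* Let $f_j$ be symmetric structures with a common $\beta$. Suppose that they are Lipschitz, with a common constant, on a common neighborhood of the endpoints. Suppose also that $\kappa_j>2$ and $\kappa_j\to2$. Then

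$$\lim_{j\to\infty}\frac{\underline\Delta(f_j)}{(\kappa_j-2)^3}=\lim_{j\to\infty}\frac{\overline\Delta(f_j)}{(\kappa_j-2)^3}=\frac\omega2\,\beta(1-\beta)(1-2\beta).$$

*Proof:* Write $\eta=\kappa_j-2$ and $\lambda=2b/(1-b^2)$. All $o(\cdot)$ terms refer to $j\to\infty$. It suffices to find the limit of $\mathcal E(g_j)/\eta^3$, where $g_j$ is any structure with positive excess in a sufficiently small neighborhood of $f_j$.

*Step 1: Rescaling.* By (5) and Lemma 2, the neighborhoods can be chosen so that the endpoints of $g_j$ tend to $\pm b$ and, uniformly for $0<y\le\eta^{3/2}$,

$$\frac{A(y)}y,\ \frac{B(y)}y=2+\eta+o(\eta),\qquad \frac{H_\pm(y)}{y^2}=\frac{b^3f_j(b)}{2}+o(1)=\frac{b^2}{1-b^2}+o(1).$$

We apply Lemma 5 with $n_0$ so large, and the neighborhood so small, that $\sigma_{n_0}\le\eta^4/3$. The orbit of $g_j$ then leaves the positive quadrant at some time $n_1$. By (4), it does so at a one-sided point with $0<\sigma_{n_1}\le y_{n_1}\le\eta^4$. Put

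$$W_n=\lambda y_n/\eta^2,\qquad V_n=-\lambda\sigma_n/\eta^3 .$$

Consider a one-sided point at which $(W_n,V_n)$ lies in a fixed bounded set. There $D=2h/c'=(\lambda+o(1))y^2$. By (4), the positive coordinate becomes negative, and the other coordinate becomes $\sigma+(1+\eta+o(\eta))y$. Therefore

$$\begin{aligned}W_{n+1}&=W_n+\eta\big((1+o(1))W_n-V_n\big),\\ V_{n+1}&=V_n+\eta\,(1+o(1))\,W_n^2,\end{aligned} \tag{9}$$

uniformly on bounded sets. The one exception is that, once the first right side is nonpositive, the orbit has entered the stationary zone and stops. Initially, $0<W_{n_1}\le\lambda\eta^2$ and $-\lambda\eta\le V_{n_1}<0$.

*Step 2: Growth.* Suppose $0<W_n<1/10$ and $-\lambda\eta\le V_n\le W_n^2$. For large $j$, Eq. (9) gives

$$W_{n+1}\ge(1+0.8\eta)W_n,\qquad -\lambda\eta\le V_{n+1}\le W_{n+1}^2,$$

$$W_{n+1}+\lambda\eta\le(1+2\eta)(W_n+\lambda\eta).$$

So the first time $n_2$ with $W_{n_2}\ge1/10$ is finite. Moreover, $W_{n_2}\to1/10$ and $\eta(n_2-n_1)\to\infty$.

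Interpolate $(W_n,V_n)$ linearly in the variable $\tau=\eta(n-n_2)$. For $\tau\le0$, these paths are uniformly bounded and uniformly Lipschitz. Every subsequential limit solves (8) on $(-\infty,0]$, with $W(0)=1/10$, $0\le W\le1/10$ and $0\le V\le W^2$. In such a limit $W$ never vanishes, because $(0,0)$ is a rest point. By Lemma 8, the paths converge to the solution described there.

*Step 3: Stopping.* Fix a small $\varepsilon>0$. Eq. (9) is an Euler scheme for (8), so the convergence extends to $[0,T-\varepsilon]$. At time $T-\varepsilon$, we have $W=O(\varepsilon)$ and $V=\omega+O(\varepsilon)$ for large $j$.

From then on, $W_n$ falls by at least $\eta\omega/2$ per step. The orbit therefore stops within $O(\varepsilon/\eta)$ steps, during which $V_n$ grows by $O(\varepsilon^3)$. Letting $\varepsilon\to0$ shows that $-\lambda\sigma_\infty/\eta^3\to\omega$. By (6),

$$\frac{\mathcal E(g_j)}{\eta^3}\to\frac{\omega b^2}{4\lambda}=\frac{\omega\,b(1-b^2)}8=\frac\omega2\,\beta(1-\beta)(1-2\beta). \qquad ■$$

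### B. Far Above the Threshold

*Proposition 6:* For the family (1) with $\beta$ fixed,

$$\liminf_{\alpha\to\infty}\underline\Delta(f_\alpha)\ \ge\ \tfrac12\,\beta(1-\beta)(1-2\beta).$$

*Proof:* As $\alpha\to\infty$, $f_\alpha$ converges weakly to the uniform law on $\{-b,b\}$, and $c_1\to b$. So one constant $C$ serves for all large $\alpha$ and all $g$ near $f_\alpha$. Take $\delta_0$ from Lemma 4 with $k_\pm=3$, and let $\delta=\min\{\delta_0,(1-b)/16\}$.

For $f_\alpha$ and $0\le y\le\delta$, with $\ell=b/(1+by)$, we have

$$A(y)=B(y)\ \ge\ (1-b)\,P(t<-\ell)\ \ge\ \frac{1-b}2\big(1-e^{-\alpha by/2}\big).$$

The right side is concave in $y$ and vanishes at 0. For large $\alpha$ it is at least $4\delta$ at $y=\delta$, and hence at least $4y$ on $[0,\delta]$. By Lemma 2(c), the hypotheses of Lemma 4 hold near $f_\alpha$.

Let $g_\alpha$ have positive excess and be sufficiently close to $f_\alpha$. Apply Lemma 5 with $n_0$ so large that $c_{n_0}=b-o(1)$, and then apply Lemma 4. The orbit of $g_\alpha$ reaches a one-sided point, say with $u_n>\delta$ and $v_n\le0$, at which $c_n\ge b-o(1)$.

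All the thresholds are uniformly bounded, so weak convergence gives

$$A(u_n)=\frac{\xi_n-b}2+o(1),\qquad h_n=\frac{b\xi_n-1}2+o(1),\qquad h_{n+1}\ge\frac{b\zeta_{n+1}-1}2-o(1).$$

By Lemma 1, $c_{n+1}\zeta_{n+1}=c_n(\zeta_n+A(u_n))$. Using $c_n(\xi_n+\zeta_n)=2$, we obtain

$$\begin{aligned}c_{n+2}&\ge\tfrac12\big(c_{n+1}+b\,c_{n+1}\zeta_{n+1}\big)-o(1)\\ &=\frac{c_n}2\Big(\frac{1+b\xi_n}2+b\zeta_n+\frac{b(\xi_n-b)}2\Big)-o(1)\\ &=b+\frac{c_n(1-b^2)}4-o(1).\end{aligned}$$

Hence $\mathcal E(g_\alpha)\ge b(1-b^2)/8-o(1)$, which is the claim. ■

The limiting error under $f_\alpha$ is $\beta$. For large $\alpha$, Propositions 2 and 6 show that an arbitrarily slight garbling removes at least a fraction $(1-\beta)(1-2\beta)/2-o(1)$ of it. This is close to one half when $\beta$ is small.

## VII. Conclusions

Among signals satisfying Assumption 1, the minimal learning found in [1] for symmetric signals is robust when $\kappa<2$ and exceptional when $\kappa>2$. Above the threshold, a small bias is overcorrected by each successive agent, and the resulting oscillation raises the limiting accuracy by an amount that does not vanish with the bias. Anonymous random sampling damps the oscillation for every finite $\kappa$.

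We have not treated beliefs with atoms, nor structures on the line $1/\kappa_-+1/\kappa_+=1$ other than the symmetric Lipschitz ones. Proposition 2 describes an open and dense set of perturbations, and it does not decide whether a particular asymmetric perturbation belongs to that set. It would also be interesting to find the corresponding threshold when agents see several recent actions.
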